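# Trading Samples for Workers: Decentralized Local SGD on a Shared Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of $n$ workers that search for a hidden direction in $\mathbb R^d$ and all read the same $T$ samples. In order-$k$ tensor PCA, and in single-index models with information exponent $k$, one worker running SGD needs about $d^{k-1}$ samples. Biroli, Cammarota and Ricci-Tersenghi predicted that $n$ replicas reduce this number by a factor $n^{(k-2)/(k-1)}$. We show that the optimal factor for tensor PCA is $n$, up to logarithms, for every $k\ge4$ and $d^\varepsilon\le n\le d^{\lfloor k/2\rfloor-1}$. The lower bound holds for all adaptive first-order algorithms. For even $k$, a Decentralized Local SGD method attains it down to the conjectured computational threshold $T=\tilde O(d^{k/2})$, with a number of communication rounds bounded in terms of the network alone. We also prove that unmodified Decentralized Local SGD attains the predicted factor for every $k\ge3$ on expanders of sufficient degree.

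## 1 Introduction

Stochastic Gradient Descent (SGD) spends most of its samples on leaving the neighborhood of a random initialization when it learns a hidden direction. If the population loss vanishes to order $k$ there, one-pass SGD uses about $d^{k-1}$ samples (Ben Arous et al., 2021). Spectral methods and SGD on an exactly smoothed loss use about $d^{k/2}$ (Richard and Montanari, 2014; Damian et al., 2023). The latter rate is believed to be optimal for efficient algorithms in tensor PCA.

Parallel replicas offer a way to interpolate between these rates using gradients. Biroli et al. (2020) observed that gradients computed on the same data at distant points have nearly uncorrelated noise. Using a heuristic criterion for the success of gradient descent, they predicted that $n$ replicas need

$$T\approx d^{k-1}\,n^{-(k-2)/(k-1)} \tag{1}$$

samples, until $T$ reaches $d^{k/2}$ at $n=d^{(k-1)/2}$. To our knowledge, this law has not been proved, and the best possible trade-off between replicas and samples has remained open.

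We approach the problem through the analysis of Decentralized Local SGD by Qin, Etesami and Uribe (2020). Their workers take $H$ steps of size $\eta$ between communications over a network with second eigenvalue $\rho$. The average iterate sees a fraction $1/n$ of the noise variance, while the consensus error is proportional to $\eta^2H/(1-\rho^2)$. Balancing the two gives a linear speedup with a number of rounds that does not depend on $T$. Their objective is strongly convex and their workers have independent noise. We show that the same accounting applies to a nonconvex loss and one shared stream, provided that the workers evaluate their gradients far from one another. The speedup then reduces the total amount of data.

### 1.1 Related Work

The closest work is Biroli et al. (2020), to whom the idea of decorrelating noise through distant replicas is due. Their replicas are redrawn around a center at every step, and they use Hessians when $k$ is even. Anandkumar et al. (2017) and Damian et al. (2023) analyze exact smoothing, which corresponds to infinitely many replicas. Chen et al. (2025) reach the threshold with polynomially many random weight perturbations. Wei et al. (2026) reach it by averaging Langevin dynamics over time, and observe that an average can be informative while each iterate is not. None of these works determines the optimal number of gradients per sample.

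Our first algorithm combines the partial trace of Hopkins et al. (2016), randomized trace estimation (Hutchinson, 1989) and Oja's iteration (Oja, 1982). Our second is related to elastic averaging (Zhang et al., 2015), and its analysis uses the drift and martingale decomposition of Ben Arous et al. (2021). Change-of-measure bounds for adaptive queries to a spiked matrix appear in Simchowitz et al. (2018).

Round counts independent of $T$ were obtained for the star network by Spiridonoff et al. (2020). Kong et al. (2021) found empirically that consensus error can help. Zhu et al. (2023) and Wang and Johansson (2026) relate it to flat minima.

### 1.2 Contributions and Organization

We prove three results.

- Every first-order algorithm for tensor PCA with $n$ queries per sample needs $T=\Omega(d^{k-1}/n)$ (Theorem 1).
- This bound is attained for $k\ge4$ and $d^\varepsilon\le n\le d^{\lfloor k/2\rfloor-1}$, so (1) is not optimal (Corollary 1). For even $k$, at most $n/(1-\rho^2)$ rounds suffice (Theorem 2).
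- Decentralized Local SGD attains (1) for every $k\ge3$, without smoothing the loss or adding noise to the updates (Theorem 3 and Corollary 2).

For odd $k$ and $n>d^{(k-3)/2}$, our upper and lower bounds do not match.

Section 2 gives the models and the algorithm, Section 3 the main results, and Section 4 the remaining questions. Section 5 contains the auxiliary proofs.

**Notation:** We fix $k\ge3$ and $\varepsilon>0$, and let $d\to\infty$. Constants $c,C>0$ may depend on these and on the constants in the assumptions. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$. We set $L=(\log d)^{C_0}$ for a sufficiently large constant $C_0\ge k$. Tensor norms are Euclidean. A bar denotes an average over workers, and $J=\mathbf 1\mathbf 1^\top/n$. We write $\mathbb E_t$ for expectation given the history before sample $t$.

## 2 Problem Formulation

Let $\theta\in\mathbb R^d$ be an unknown unit vector, and write $x^\perp$ for the component of $x$ orthogonal to $\theta$. The samples $z_0,z_1,\dots$ are i.i.d. The loss $\ell(x;z)$ depends on $x$ only through $u=x/\|x\|$. Hence $-\nabla\ell(x;z)=g(u;z)/\|x\|$ with $g(u;z)\perp u$.

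A *query* returns the value and gradient of one sample's loss at one point. An estimate *recovers* $\theta$ if its squared cosine with $\theta$ is $1-o(1)$ with probability $1-o(1)$. We study two models.

**Tensor PCA.** A sample is $Y=\theta^{\otimes k}+\Xi$, where $\Xi$ has independent standard Gaussian entries. The loss is $-\langle Y,u^{\otimes k}\rangle$.

**Single-index model.** A sample is $(a,y)$, where $a\sim N(0,I_d)$ and $y$ depends on $a$ only through $a_0=\langle\theta,a\rangle$. We assume $(\mathbb E|y|^p)^{1/p}\le Cp^C$ for $p\ge2$. The loss is $-y\sigma(\langle u,a\rangle)$. The activation $\sigma$ has a continuous, polynomially bounded derivative, and its Hermite coefficients of orders $1,\dots,k-1$ vanish. Finally, $\mathbb E[y\,\mathrm{He}_k(a_0)]\cdot\mathbb E[\sigma(a_0)\mathrm{He}_k(a_0)]>0$.

Section 3.1 uses the first assumption below, and Section 3.2 uses the second.

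**Assumption 1.** The loss is $-\langle Y,u^{\otimes k}\rangle$ for a symmetric random tensor $Y$. It satisfies $\mathbb EY=\alpha\theta^{\otimes k}$ for a constant $\alpha>0$, and $\mathrm{Var}\langle Y,\Psi\rangle\le C\|\Psi\|^2$ for all tensors $\Psi$.

**Assumption 2.** There are constants $\alpha,\sigma_0,\sigma_1>0$ with the following properties. Let $u,u'$ be unit vectors for which $m=\langle\theta,u\rangle$, $m'=\langle\theta,u'\rangle$ and $\omega=\langle u,u'\rangle$ lie in $[-c,c]$. Let $g=g(u;z)$ and $g'=g(u';z)$ use the same sample. Then:

- (a) $\mathbb Eg=\varphi(m)(\theta-mu)$, where $\varphi(m)=\alpha m^{k-1}(1+O(|m|))$.
- (b) $(\mathbb E|\langle v,g\rangle|^p)^{1/p}\le Cp^C$ for all unit $v$ and $p\ge2$.
- (c) $\mathbb E\|g\|^2/d=\sigma_0^2+O(|m|+1/d)$ and $\mathbb E\langle\theta,g\rangle^2=\sigma_1^2+O(|m|)$.
- (d) Both $\mathbb E\langle g,g'\rangle/d$ and $\mathbb E[\langle\theta,g\rangle\langle\theta,g'\rangle]$ are $O(\chi^{k-1})$, where $\chi=|\omega|+m^2+m'^2+1/d$.

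Both models satisfy Assumption 2. Assumption 1 holds for tensor PCA and for the single-index model with $\sigma=\mathrm{He}_k$. These facts are proved in Lemma 5.

The network is a symmetric doubly stochastic matrix $W$, whose second largest eigenvalue in absolute value has size $\rho<1$. The workers communicate $R$ times, once every $H$ steps, and use $T=RH$ samples in total.

> **Algorithm 1: Decentralized Local SGD on a shared stream**
>
> Input: initial points $x_i^0$, step size $\eta$, interval $H$, number of rounds $R$.
>
> For $t=0,\dots,T-1$, every worker $i$ does the following:
>
> 1. Compute a direction $G_i^t$ from the common sample $z_t$.
> 2. Set $x_i^{t+1/2}=x_i^t+\eta G_i^t$.
> 3. If $H$ divides $t+1$, set $x_i^{t+1}=\sum_jW_{ij}x_j^{t+1/2}$. Otherwise set $x_i^{t+1}=x_i^{t+1/2}$.

## 3 Main Results: Sample and Communication Complexity

We begin with a limit that holds regardless of communication, memory and the number of passes.

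**Theorem 1.** *Consider tensor PCA with $\theta$ uniform on the sphere. If an adaptive randomized algorithm makes at most $N$ queries in total and returns a unit vector $\hat\theta$, then*

$$\mathbb E\langle\hat\theta,\theta\rangle^2\le\frac1d+\frac12\sqrt{\frac{(2k-1)!!\,N}{d^{k-1}}}.$$

*In particular, recovery with $n$ queries per sample requires $T\ge c\,d^{k-1}/n$.*

The bound also covers $n$ queries to the average loss of $T$ samples. The difficulty is that combinations of queries can approximate higher derivatives and traces. The following lemma, proved in Section 5, limits what all such combinations can reveal. Let $\mathrm{Sym}$ denote symmetrization, and put $\mathcal S(u)=\{\mathrm{Sym}(v\otimes u^{\otimes(k-1)}):v\in\mathbb R^d\}$.

**Lemma 1.** *For any $u_1,\dots,u_n$, the orthogonal projection $\Pi$ onto $\mathcal S(u_1)+\dots+\mathcal S(u_n)$ satisfies $\mathbb E_\theta\|\Pi\theta^{\otimes k}\|^2\le(2k-1)!!\,n/d^{k-1}$.*

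*Proof of Theorem 1.* The answer to a query at $u$ is a function of the projection of the sample onto $\mathcal S(u)$. We reveal this whole projection. Let $\mathbb P_\theta$ be the law of the transcript, and let $\mathbb P_0$ be its law when the signal is removed.

Given the past, a query reveals the coordinates of its sample in some new orthogonal directions. These are independent Gaussians of variance one. Their means are zero under $\mathbb P_0$, and are the corresponding coordinates of $\theta^{\otimes k}$ under $\mathbb P_\theta$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\tfrac12\,\mathbb E_{\mathbb P_0}\sum_t\|\Pi_t\theta^{\otimes k}\|^2,$$

where $\Pi_t$ projects onto all the revealed directions of sample $t$.

Under $\mathbb P_0$, the projections do not depend on $\theta$. By Lemma 1, the average of the divergence over $\theta$ is at most $(2k-1)!!\,N/(2d^{k-1})$. Under $\mathbb P_0$ the mean squared overlap is $1/d$. Pinsker's and Jensen's inequalities complete the proof. ∎

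### 3.1 Anchored Workers

Let $k$ be even. Worker $i$ draws a uniform unit vector $\delta_i$, its *anchor*, once at the start. It uses the direction

$$G_i^t=Y_t[\,\cdot\,,x_i^t,\delta_i,\dots,\delta_i]. \tag{2}$$

The gradient of $w\mapsto\langle Y_t,w^{\otimes k}\rangle$ at $\delta_i+hx$ is a polynomial of degree $k-1$ in $h$. Its linear coefficient is a multiple of (2), so $k$ queries determine (2). All workers start from the same uniform unit vector $x^0$.

**Theorem 2.** *Let Assumption 1 hold with $k\ge4$ even. Let $d^\varepsilon\le n\le d^{(k-2)/2}$, and suppose $\gamma:=1-\rho^2\ge n^2/d^{k-1}$. Put $\kappa=d^{-(k-2)/2}$ and*

$$\eta=\frac{n\kappa}{L^4d},\qquad H=\Big\lfloor\frac{\gamma}{L^2\eta^2d}\Big\rfloor,\qquad R=\Big\lceil\frac{\log^2d}{\eta\kappa H}\Big\rceil.$$

*Then $T=\tilde O(d^{k-1}/n)$ and $R\le n/(1-\rho^2)$. With the directions (2), the final iterate of any fixed worker recovers $\theta$.*

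*Proof.* The condition on $\gamma$ gives $H\ge1$. Hence $\gamma L^2/(2n)\le\eta\kappa H\le\gamma L^2/n$. It follows that $R\le n/\gamma$ and $T\le2\log^2d/(\eta\kappa)$, which is the stated sample size.

Let $\kappa_i=\langle\theta,\delta_i\rangle^{k-2}\ge0$ and $b_0=\langle\theta,x^0\rangle$. With probability $1-o(1)$, all inner products between distinct members of $\theta,\delta_1,\dots,\delta_n$ are $O(\sqrt{\log d/d})$, the mean $\bar\kappa$ is at least $\kappa/2$, and $|b_0|\ge1/(\sqrt d\log d)$. We condition on such anchors and initial point.

*Noise.* Write $G_i^t=\alpha\kappa_i\langle\theta,x_i^t\rangle\theta+\xi_i^t$. For a unit vector $v$ and weights $\lambda_i$, Assumption 1 gives

$$\mathbb E_t\Big\langle v,\sum_i\lambda_i\xi_i^t\Big\rangle^2\le C\sum_{i,j}\lambda_i\lambda_j\langle x_i^t,x_j^t\rangle\langle\delta_i,\delta_j\rangle^{k-2}\le L\sum_i\lambda_i^2\|x_i^t\|^2. \tag{3}$$

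The last step uses $\sum_j\langle\delta_i,\delta_j\rangle^{k-2}\le1+n(C\log d/d)^{(k-2)/2}$. Up to the factor $L$, this is the bound that independent samples would give.

Let $j(t',t)$ count the communications in steps $t',\dots,t-1$. For fixed $t$, each count occurs for at most $H$ values of $t'$. As in Qin et al. (2020), summing the geometric series gives

$$L\eta^2d\sum_{t'<t}\Big(\frac1n+\rho^{2j(t',t)}\Big)\le L\eta^2d\Big(\frac Tn+\frac H\gamma\Big)\le\frac2L. \tag{4}$$

*Propagation.* Orthogonally to $\theta$, the noiseless dynamics from $t'$ to $t$ is $W^{j(t',t)}$. Its rows have squared norm at most $1/n+\rho^{2j(t',t)}$. Along $\theta$, it is a nonnegative matrix $\Phi(t,t')$, obtained by inserting the factor $I+\eta\alpha\,\mathrm{diag}(\kappa_i)$ at each step.

Let $j_0=\lceil2\log(2n)/\gamma\rceil$, so that all entries of $W^{j_0}$ lie in $[1/(2n),3/(2n)]$. In a window with at most $2j_0$ communications, the inserted factors multiply each entry by at most $\exp(\eta L\kappa H(2j_0+1))\le2$. In a longer window, the first and last blocks of $j_0$ communications have entries $\Theta(1/n)$, so all entries of $\Phi(t,t')$ agree up to constants.

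In both cases the row sums agree up to constants. Let $\mu_t\ge1$ be the mean row sum of $\Phi(t,0)$. The row sums of $\Phi(t,t')$ are then $\Theta(\mu_t/\mu_{t'})$, and

$$\sum_j\Phi(t,t')_{ij}^2\le C\frac{\mu_t^2}{\mu_{t'}^2}\Big(\frac1n+\rho^{2j(t',t)}\Big),\qquad \mu_{t+1}\ge(1+c\eta\kappa)\mu_t. \tag{5}$$

The noise of step $t'$ propagates along $\theta$ by a nonnegative matrix that is entrywise at most $\Phi(t,t')$.

*Conclusion.* The sequence $w_t=1+b_0^2\mu_t^2$ is nondecreasing and at most $2\mu_t^2$. Let $C_*=\max_{i,\,t\le T}\mathbb E\|x_i^t\|^2/w_t$. Noises from different steps are uncorrelated. By (3)–(5), the accumulated noise in $x_i^t$ has second moment at most $2C_*w_t/L$ orthogonally to $\theta$. Along $\theta$, its second moment is at most

$$CC_*\mu_t^2/(dL)=o(C_*b_0^2\mu_t^2).$$

The noiseless part has squared norm at most $Cw_t$. Thus $C_*\le C+o(C_*)$, and $C_*=O(1)$.

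By (5), $\mu_T\ge\exp(c\log^2d)$, so $|b_0|\mu_T\to\infty$. Chebyshev's inequality gives $|\langle\theta,x_i^T\rangle|\ge c|b_0|\mu_T$ and $\|(x_i^T)^\perp\|=o(|b_0|\mu_T)$ with probability $1-o(1)$. ∎

For odd $k$ we use one anchor slot fewer, together with exact averaging.

**Proposition 1.** *Let Assumption 1 hold with $k\ge5$ odd, and let $d^\varepsilon\le n\le d^{(k-3)/2}$. Then $\theta$ can be recovered from $\tilde O(d^{k-1}/n)$ samples with $kn$ queries per sample.*

*Proof.* Start from a uniform unit vector $x$. Its overlap $m$ with $\theta$ satisfies $|m|\ge1/(\sqrt d\log d)$ with probability $1-o(1)$. Replace $x$ by the normalized average of $Y[\cdot,x,x,\delta_i,\dots,\delta_i]$ over all workers and $\lceil L^4d^{k-1}/n\rceil$ fresh samples. Each term is again obtained from $k$ queries by interpolation.

The bounds on the anchors and (3) hold with exponent $k-3$. The average is therefore a positive multiple of $m^2\theta+e$, where $\mathbb E\langle v,e\rangle^2\le C/(L^3d^2)$ for every unit $v$. With probability $1-O(1/L)$, we have $|\langle\theta,e\rangle|\le1/(Ld)$ and $\|e\|\le1/(L\sqrt d)$.

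The cotangent of the new angle to $\theta$ is then at least $m^2L\sqrt d/2\ge|m|L/(2\log d)$. So the overlap at least doubles until it exceeds $1/2$, and is $1-o(1)$ at all later steps. A union bound over $\lceil\log_2d\rceil$ steps completes the proof. ∎

Using $\lfloor n/k\rfloor$ workers and Theorem 1, we obtain the optimal trade-off.

**Corollary 1.** *For $k\ge4$ and $d^\varepsilon\le n\le d^{\lfloor k/2\rfloor-1}$, the optimal sample complexity of tensor PCA with $n$ queries per sample is $\tilde\Theta(d^{k-1}/n)$.*

### 3.2 Unmodified Workers

We now take $G_i^t=-\nabla\ell(x_i^t;z_t)$. The consensus error replaces the anchors. We choose $\eta^2dH=1$, so that each interval restores the disagreement removed by the preceding communication.

Let $n\le d^k$ and $W=(I+P)/2$, where $P$ is symmetric and doubly stochastic with largest entry $p_{\max}$. Assume that $1-\rho$ is bounded below by a constant. At a communication, worker $i$ computes its neighborhood average $v_i=\sum_jP_{ij}x_j$ and moves halfway to it. Put

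$$\Lambda=L^{4k},\qquad r=\max\{n^{-1/(k-1)},\ \Lambda p_{\max},\ \Lambda^2d^{-1/2}\},\qquad q=\frac r{\log d},$$

$$H=\lceil\Lambda^2d^{k-1}r^{2k-4}\rceil,\qquad \eta=\frac1{\sqrt{dH}},\qquad s=\sqrt{d^{k-1}/H},\qquad R=\lceil s\log^2d\rceil.$$

Initialize $x_i^0=\sqrt q\,\zeta_0+\zeta_i$, where $\zeta_0,\dots,\zeta_n$ are independent $N(0,I_d/d)$ vectors.

**Theorem 3.** *Let Assumption 2 hold, suppose $r\le d^{-\varepsilon}$, and let $K=\min\{\sqrt{rd},\,1/(\Lambda^2r)\}$. With probability $1-o(1)$, there is a communication round at which every worker has*

$$|\langle\theta,v_i\rangle|=(1+o(1))K/\sqrt d,\qquad \|v_i^\perp\|^2\le4q.$$

*The second bound also holds at all earlier rounds. If $k$ is odd, the inner product is positive.*

When $r\le d^{-1/3}/\Lambda^2$, we have $K=\sqrt{rd}$. Each worker then recovers $\theta$ by returning its first $v_i$ with $\|v_i\|^2\ge r/2$. For larger $r$, one further stage of plain SGD without communication completes the recovery, as shown in Section 5.

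**Corollary 2.** *Under Assumption 2, let $d^\varepsilon\le n\le d^k$ and $p_{\max}\le n^{-1/(k-1)}/\Lambda$. Algorithm 1 followed by this final stage recovers $\theta$ from*

$$\tilde O\big(d^{k-1}n^{-(k-2)/(k-1)}+d^{k/2}\big)$$

*samples, using at most $n^{(k-2)/(k-1)}$ communication rounds.*

We prepare the proof of Theorem 3 with some notation and two lemmas. The parameters satisfy

$$H\ge d,\qquad \frac1s=\tilde O(r),\qquad \frac{K^{k-2}}s\le\frac2\Lambda,\qquad Rr^{k-1}\le\frac{2r\log^2d}\Lambda,\qquad K\ge d^c. \tag{6}$$

Define

$$B_i=\sqrt d\,\langle\theta,x_i\rangle,\qquad A_i=B_i-\bar B,\qquad M_j=\frac1n\sum_iA_i^j,\qquad B_t^*=\max_{t'\le t}|\bar B^{t'}|.$$

Let $V_t$ start at $1$, increase by $2\sigma_0^2/H$ at each local step, and be divided by $16$ at each communication. It stays between two positive constants.

Let $\tau$ be the first time at which one of the conditions

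$$\frac{V_t}2\le\|x_i\|^4\le2V_t,\quad |\langle x_i,x_j\rangle|\le3r\ \ (i\ne j),\quad \|\bar x^\perp\|^2\le r,\quad |B_i|\le2K,\quad |\bar B|<K \tag{7}$$

fails. Set $\tau=T$ if none fails.

Before $\tau$, every pair of distinct workers has $\chi=O(r)$. Let $D_i=H^{-1/2}\langle\theta,G_i\rangle$ be the local increment of $B_i$, and let $m_i=\langle\theta,x_i\rangle/\|x_i\|$. For weights $\lambda$ determined by the past, Assumption 2 gives

$$\mathbb E_tD_i=\frac{\alpha}{sH}\frac{B_i^{k-1}}{\|x_i\|^k}(1+O(|m_i|)), \tag{8}$$

$$\mathbb E_t\langle\lambda,D\rangle^2\le\frac CH\big(\|\lambda\|_2^2+r^{k-1}\|\lambda\|_1^2\big),\qquad \mathbb E_t\|\bar G\|^2\le Cdr^{k-1}. \tag{9}$$

The next two lemmas hold with probability $1-o(1)$ for all states up to and including time $\tau$. This includes the states just before a communication. Both are proved in Section 5.

**Lemma 2.** *For all workers $i\ne j$:*

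- *(i) $\big|\langle x_i,x_j\rangle-\|\bar x\|^2\big|\le r/L$ and $\|v_i-\bar x\|^2\le r/L$.*
- *(ii) $|A_i|\le L^2+B_t^*/L$ and $B_t^*\le K+1$.*
- *(iii) $\|x_i\|^4=V_t+O(r+B_t^*/\sqrt d)$.*

**Lemma 3.** *As long as $B_t^*\le2L^3$, we have $M_2\ge c$, and $M_j=O(\sqrt r/L^2)$ for every odd $j\le k-1$.*

*Proof of Theorem 3.* Let $\iota=\sqrt r/\log d$. Since $\bar x^0\sim N(0,(q+1/n)I_d/d)$, with probability $1-o(1)$ we have $\iota\le|\bar B^0|\le1$ and $\|\bar x^0\|^2\le2q$.

By (6), (9) and the concentration bound in Lemma 4, the martingale part of $\bar B$ up to time $\tau$ is bounded by

$$CL\big(\sqrt{Rr^{k-1}}+H^{-1/2}\big)\le\iota/4.$$

By Doob's inequality, the maximal squared norm of the martingale part of $\bar x$ has expectation $O(Rr^{k-1})=o(q)$. That martingale is therefore $o(\sqrt q)$ with probability $1-o(1)$.

*Growth along $\theta$.* Put $U_t=\mathrm{sign}(\bar B^0)\bar B^t$ for even $k$, and $U_t=\bar B^t+2$ for odd $k$. Let $Z_t$ be $U_t$ minus its martingale part. We show by induction that

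$$Z_{t+1}-Z_t\ge\frac{cZ_t}{sH}\qquad(t<\tau). \tag{10}$$

By the induction hypothesis, $Z$ is nondecreasing up to time $t$ and is at least $\iota$. Hence $|U_t-Z_t|\le\iota/4\le Z_t/4$ and $B_t^*\le\frac54Z_t+2$.

Suppose first that $Z_t\ge L^3$. By Lemma 2(ii), every $B_i$ has the sign of $\bar B$ and has size $(1+o(1))Z_t$. By (8), the increment of $Z$ is $\Theta(Z_t^{k-1}/(sH))$, which gives (10).

Suppose next that $Z_t<L^3$. By Lemma 2 and (8), the drift of $\bar B$ is

$$\frac{\alpha V_t^{-k/4}}{sH}\big(S+\tilde O(r)\big),\qquad S=\frac1n\sum_iB_i^{k-1}=\sum_{j=0}^{k-1}\binom{k-1}j\bar B^{\,k-1-j}M_j.$$

For odd $k$, Jensen's inequality and Lemma 3 give $S\ge(\bar B^2+M_2)^{(k-1)/2}\ge cU_t$.

For even $k$, the terms with even $j$ all have the sign of $\bar B$. Since $M_{k-2}\ge M_2^{(k-2)/2}$, the terms $j=0$ and $j=k-2$ together have size at least $cU_t(1+U_t^{k-2})$. The terms with odd $j$ total $O((1+U_t^{k-2})\sqrt r/L^2)$. They are negligible because $U_t\ge3\iota/4$.

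For both parities $\tilde O(r)=o(\iota)$, so (10) follows. If $\tau=T$, then (10) gives $Z_T\ge\iota\exp(c\log^2d)$, contradicting $B_T^*\le K+1$. Thus $\tau<T$.

*Orthogonal drift.* By Assumption 2(a), the drift of $\bar x^\perp$ in one step has norm at most $C\max_i|B_i|^k/(dsH)$. The steps with $Z_t<L^3$ contribute $\tilde O(R/(ds))=\tilde O(1/d)$ in total. Each other step contributes at most $C(K/d)(Z_{t+1}-Z_t)$, for a total of $O(K^2/d)=O(r)$. Both totals are $o(\sqrt q)$. Hence $\|\bar x^\perp\|^2\le3q$ through time $\tau$.

*Exit.* This bound and Lemma 2 show that the first four conditions in (7) still hold at $\tau$. Therefore $|\bar B^\tau|\ge K$. Within one interval, $\bar B$ changes by $O(K^{k-1}/s+\iota)=o(K)$. So $|\bar B|=(1+o(1))K$ at the last communication time not exceeding $\tau$, with positive sign when $k$ is odd.

Finally, Lemma 2(ii) gives $|\sqrt d\langle\theta,v_i\rangle-\bar B|=o(K)$, and Lemma 2(i) gives $\|v_i-\bar x\|=o(\sqrt q)$. These transfer the bounds from $\bar x$ to every $v_i$. ∎

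## 4 Conclusion

Workers that read the same samples can still average out noise, as long as they evaluate gradients far apart. For tensor PCA, $n$ queries per sample reduce the sample complexity by a factor $\tilde\Theta(n)$ throughout the range of Corollary 1. In unmodified Decentralized Local SGD, the consensus error keeps the workers apart and yields the law (1).

The optimal trade-off for odd $k$ and $n>d^{(k-3)/2}$ remains open, including the case $k=3$. Our upper bounds cover single-index models, but the lower bound is specific to tensor PCA. We have also not shown that our numbers of communication rounds are minimal.

## References

- Anandkumar, Deng, Ge and Mobahi (2017). Homotopy analysis for tensor PCA. COLT.
- Ben Arous, Gheissari and Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- Biroli, Cammarota and Ricci-Tersenghi (2020). How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. arXiv:1905.12294.
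- Chen, Wu, Lu, Yang and Wang (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR.
- Damian, Nichani, Ge and Lee (2023). Smoothing the landscape boosts the signal for SGD. arXiv:2305.10633.
- Hopkins, Schramm, Shi and Steurer (2016). Fast spectral algorithms from sum-of-squares proofs. STOC.
- Hutchinson (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Communications in Statistics.
- Kong, Lin, Koloskova, Jaggi and Stich (2021). Consensus control for decentralized deep learning. arXiv:2102.04828.
- Oja (1982). Simplified neuron model as a principal component analyzer. Journal of Mathematical Biology.
- Qin, Etesami and Uribe (2020). Communication-efficient decentralized local SGD over undirected networks. arXiv:2011.03255.
- Richard and Montanari (2014). A statistical model for tensor PCA. NeurIPS.
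- Simchowitz, El Alaoui and Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
- Spiridonoff, Olshevsky and Paschalidis (2020). Local SGD with a communication overhead depending only on the number of workers. arXiv:2006.02582.
- Wang and Johansson (2026). Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.
- Wei, Damian and Lee (2026). Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028.
- Zhang, Choromanska and LeCun (2015). Deep learning with elastic averaging SGD. NeurIPS.
- Zhu, He, Chen, Song and Tao (2023). Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML.

## 5 Auxiliary Results and Proofs

*Proof of Lemma 1.* Let $\mathcal S$ be the range of $\Pi$, and let $\zeta\sim N(0,I_d)$. For a symmetric tensor $\Psi$, Wick's formula gives

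$$\mathbb E\langle\Psi,\zeta^{\otimes k}\rangle^2=\sum_{0\le j\le k/2}c_j\|\mathrm{Tr}^j\Psi\|^2,\qquad c_j\ge0,\qquad\sum_jc_j=(2k-1)!!,$$

where $\mathrm{Tr}^j$ contracts $j$ pairs of indices.

Fix $j$. Let $\Pi'$ project onto the span of the tensors $\mathrm{Sym}(v\otimes u_i^{\otimes(k-j-1)})$, which has dimension at most $nd$. Contracting the last $j$ slots of any $\Psi\in\mathcal S$ with arbitrary vectors gives an element of this span. Hence, for $\beta\in[d]^{k-2j}$,

$$(\mathrm{Tr}^j\Psi)_\beta=\Big\langle\Psi,\sum_{\nu\in[d]^j}e_\beta\otimes e_\nu\otimes e_\nu\Big\rangle=\Big\langle\Psi,\sum_{\nu\in[d]^j}\Pi'(e_\beta\otimes e_\nu)\otimes e_\nu\Big\rangle.$$

Sum the squares over $\beta$ and over an orthonormal basis of $\mathcal S$. By Bessel's inequality, the sum is at most

$$\sum_{\beta,\nu}\|\Pi'(e_\beta\otimes e_\nu)\|^2=\mathrm{rank}\,\Pi'\le nd.$$

Thus $\mathbb E\|\Pi\zeta^{\otimes k}\|^2\le(2k-1)!!\,nd$. The norm and direction of $\zeta$ are independent, and $\mathbb E\|\zeta\|^{2k}\ge d^k$. The claim follows. ∎

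We say that increments $X_t$ have *scale* $\beta$ if $(\mathbb E_t|X_t|^p)^{1/p}\le Cp^C\beta$ for all $p\ge2$. By Assumption 2(b) and Minkowski's inequality, $\|g\|$ has scale $\sqrt d$.

**Lemma 4.** *Let $X_t$, $t\le d^k$, have scale $\beta$ and satisfy $\mathbb E_tX_t^2\le\nu$. Except with probability $e^{-c\log^2d}$, all $|X_t|\le L\beta$, and over every window of $N$ consecutive steps,*

$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le L\big(\sqrt{N\nu}+\beta\big).$$

*Proof.* Take $p=\log^2d$. By Markov's inequality, $|X_t|$ exceeds $\beta'=eCp^C\beta$ with conditional probability at most $e^{-p}$. Truncating at $\beta'$ changes each conditional mean by $O(\beta e^{-p/2})$. Freedman's inequality bounds the centered, truncated sum by $O(\sqrt{N\nu p}+\beta'p)$, except with probability $2e^{-p}$. Take a union bound over windows. ∎

We apply Lemma 4 to polynomially many processes, with increments set to zero after the relevant stopping time.

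*Proof of Lemma 2.* A single local step moves each $x_i$ and each $B_i$ by $O(L/\sqrt H)=o(r)$. Hence $\|x_i\|=\Theta(1)$, $\|\bar x\|^2=O(r)$ and $B_t^*\le K+1$ also hold after the last local step before $\tau$.

(i) Let $\Gamma$ be the Gram matrix of the iterates. Let $E^{(l)}$ be its change due to the local steps of interval $l$, where the current interval may be incomplete. Add $\Gamma^0-q\mathbf 1\mathbf 1^\top$ to the first of these matrices. With probability $1-o(1)$, this added term is $I+O(L/\sqrt d)$ entrywise. Then

$$\Gamma=q\mathbf 1\mathbf 1^\top+\sum_lW^{j_l}E^{(l)}W^{j_l},$$

where the distinct integers $j_l$ count the communications since the local steps of interval $l$.

The diagonal of $E^{(l)}$ is $O(1)$. An off-diagonal increment equals

$$\eta\langle x_i,G_j\rangle+\eta\langle x_j,G_i\rangle+\eta^2\langle G_i,G_j\rangle$$

and has scale $\eta$, since $H\ge d$. Over an interval, its martingale part is $O(L/\sqrt d)$. By Assumption 2(a,d), its drift is $O(K^k/(sd)+r^{k-1})$. By (6) and $K^2\le rd$, the off-diagonal entries of $E^{(l)}$ are $O(r/\Lambda)$.

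Let $P_1,P_2\in\{I,P\}$. Consider any entry of $P_1W^jE^{(l)}W^jP_2$, excluding the diagonal when $P_1=P_2=I$. The off-diagonal part of $E^{(l)}$ contributes $O(r/\Lambda)$, by stochasticity. The diagonal part contributes at most a constant times the corresponding entry of $P_1W^{2j}P_2$. That entry is at most $p_{\max}\le r/\Lambda$, because every positive power of $P$ has entries at most $p_{\max}$.

The entries of $JE^{(l)}J$ are also $O(r/\Lambda)$. They differ from those of $P_1W^jE^{(l)}W^jP_2$ by $O(n\rho^j)$, so only $O(\log d)$ intervals contribute appreciably to the difference. Since $J\Gamma J=\|\bar x\|^2\mathbf 1\mathbf 1^\top$, each of

$$\langle x_i,x_j\rangle\ (i\ne j),\qquad \langle v_i,x_j\rangle\ (\text{all }j),\qquad\|v_i\|^2$$

equals $\|\bar x\|^2+O(r\log d/\Lambda)$. Averaging over $j$ gives the same for $\langle v_i,\bar x\rangle$. This proves (i).

(ii) Let $\Delta^{(l)}$ be the change in the vector $B$ due to the local steps of interval $l$, with $B^0$ added to the first. Then

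$$A=\sum_l(W^{j_l}-J)\Delta^{(l)}. \tag{11}$$

Let $A^*$ be the running maximum of $\|A\|_\infty$. Initially $\|B^0\|_\infty\le L$ with probability $1-o(1)$. Lemma 4, (6) and (8) give

$$\|\Delta^{(l)}\|_\infty\le CL+C(A^*+B_t^*)/\Lambda.$$

Also $\sum_j\|W^j-J\|_{\infty\to\infty}\le\sum_j\min\{2,\sqrt n\rho^j\}=O(\log d)$. Hence $A^*\le C\log d\,(L+(A^*+B_t^*)/\Lambda)$, which implies (ii).

(iii) Since $G_i\perp x_i$, a local step adds exactly $2\eta^2\|g\|^2+\eta^4\|g\|^4/\|x_i\|^4$ to $\|x_i\|^4$. By Assumption 2(c), Lemma 4 and (ii), any $N\le H$ such steps add

$$2\sigma_0^2N/H+O(r+B_t^*/\sqrt d).$$

A communication replaces $\|x_i\|^2$ by $\|x_i+v_i\|^2/4$. By the proof of (i), this is $\|x_i\|^2/4+O(r)$. Earlier errors in $\|x_i\|^4$ are therefore divided by $16$ in each round, and they sum geometrically. ∎

*Proof of Lemma 3.* Stop all processes also when some $|B_i|$ exceeds $3L^3$. By Lemma 2(ii), this does not happen while $B_t^*\le2L^3$, and in that period $|A_i|\le3L^2$. Gaussian concentration gives $M_2=1+o(1)$ initially, and $M_j=\tilde O(n^{-1/2})=\tilde O(r)$ for odd $j$.

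*Local steps.* For $j\ge2$, one step changes $M_j$ by

$$\frac jn\sum_i(A_i^{j-1}-M_{j-1})D_i+\binom j2\frac1n\sum_iA_i^{j-2}(D_i-\bar D)^2+\tilde O(H^{-3/2}).$$

By (8) and (9), the first term has conditional mean $\tilde O(1/(sH))$, conditional second moment $\tilde O(r^{k-1}/H)$, and scale $\tilde O(H^{-1/2})$. The second term has scale $\tilde O(1/H)$. Moreover, Assumption 2(c), Lemma 2(iii), (9) and Cauchy–Schwarz give

$$\mathbb E_t(D_i-\bar D)^2=\big(\sigma_1^2V_t^{-1/2}+O(r)\big)/H.$$

By Lemma 4 and (6), the change in $M_j$ over any part of an interval is therefore

$$\binom j2\frac{\sigma_1^2}H\sum_tV_t^{-1/2}M_{j-2}(t)+\tilde O(r). \tag{12}$$

*Communications.* A communication replaces $A$ by $(A+PA)/2$. By (11), $PA=\sum_l(PW^{j_l}-J)\Delta^{(l)}$. Each row $\lambda$ of $PW^j-J$ is deterministic and has zero sum, $\|\lambda\|_1\le2$ and $\|\lambda\|_2^2\le p_{\max}$.

Thus $\langle\lambda,B^0\rangle$ is a centered Gaussian of variance at most $r/\Lambda$. Together with (8), (9) and Lemma 4, this gives $\langle\lambda,\Delta^{(l)}\rangle=O(L\sqrt{r/\Lambda})$. Terms older than $C\log d$ rounds are negligible, so $\|PA\|_\infty\le L^2\sqrt{r/\Lambda}$. For $j\le k-1$, a communication therefore replaces $M_j$ by

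$$2^{-j}M_j+O\big(L^{2k-2}\sqrt{r/\Lambda}\big)=2^{-j}M_j+O(\sqrt r/L^2). \tag{13}$$

We have $M_1=0$ and $\tilde O(r)=o(\sqrt r/L^2)$. Induction on odd $j$, using (12), (13) and a geometric sum, proves the bound on the odd moments.

For $j=2$, use $M_0=1$ in (12). Each complete interval adds a positive constant to $M_2$, and no partial interval removes more than $o(1)$. A communication divides $M_2$ by four, up to $o(1)$. Hence $M_2\ge c$. ∎

*Proof of Corollary 2.* Here $r=\max\{n^{-1/(k-1)},\Lambda^2d^{-1/2}\}$, so Theorem 3 applies with a smaller $\varepsilon$. We have $R\le r^{-(k-2)}\le n^{(k-2)/(k-1)}$. Also $d^{k-1}r^{k-2}\le T=\tilde O(d^{k-1}r^{k-2})$ and $T\le d^{k-1}$.

The final stage is as follows. Put $h=1/\log d$. Worker $j\le R$ stores its neighborhood average $v$ from round $j$. After round $R$, it restarts at $x^0=hv/\|v\|+\zeta$, with a fresh $\zeta\sim N(0,I_d/d)$. It runs SGD with step size $\eta'=1/(L^2\sqrt{dT})$ on $T$ further shared samples. As soon as $\|x^t-x^0\|\ge h$, it stops and reports $x^t-x^0$.

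*Every report is accurate.* Until a worker stops, $\|x^t\|=1+O(h)$ and $b_t:=\langle\theta,x^t\rangle=O(h)$. Apply Lemma 4 in an orthonormal basis containing $\theta$. Over any window, each coordinate of the martingale part is $O(1/(L\sqrt d))$, so its norm is $o(h^2)$. By Assumption 2(a), the drift of $b_t$ is $\eta'b_t^{k-1}$ times a positive factor of order one. The orthogonal drift is $O(h)$ times as large.

For odd $k$, the drift of $b_t$ is always nonnegative. For even $k$, the total absolute drift before $|b_t|$ first reaches $d^{-1/2}$ is $O(\eta'Td^{-(k-1)/2})=O(d^{-1/2})$. After that time, the martingale bound prevents $b_t$ from changing sign. In both cases the total absolute drift of $b_t$ is $O(h)$. Every report therefore has norm at least $h$ and orthogonal component $O(h^2)$.

*Some worker reports.* Consider the worker that stored the round given by Theorem 3. It has $|b_0|\ge chK/\sqrt{rd}$, with $b_0>0$ if $k$ is odd. This is much larger than the martingale bound. So $|b_t|$ doubles from a level $\beta\ge|b_0|$ within $1+C/(\eta'\beta^{k-2})$ steps. Summing over levels, the worker stops within

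$$\tilde O\big(1+\sqrt{dT}\,(rd)^{(k-2)/2}/K^{k-2}\big)=\tilde O(T/K)<T$$

steps. ∎

**Lemma 5.** *Both models of Section 2 satisfy Assumption 2. Assumption 1 holds for tensor PCA and for the single-index model with $\sigma=\mathrm{He}_k$.*

*Proof.* Let $\Pi_u=I-uu^\top$.

*Tensor PCA.* Symmetrizing $Y$ does not change the loss and gives Assumption 1. The field $g$ is Gaussian, with mean $km^{k-1}(\theta-mu)$ and cross-covariance

$$\Pi_u\big(k\omega^{k-1}I+k(k-1)\omega^{k-2}u'u^\top\big)\Pi_{u'}.$$

Its trace is $O(d|\omega|^{k-1})$. Its quadratic form at $\theta$ is $O(|\omega|^{k-1}+|\omega|^{k-2}(m^2+m'^2))$. The means contribute $O(|mm'|^{k-1})$. Assumption 2 follows with $\alpha=\sigma_0^2=\sigma_1^2=k$.

*Single-index model.* When $\sigma=\mathrm{He}_k$, take $Y$ to be $y$ times the $k$th Hermite tensor of $a$. Its mean is $\mathbb E[y\,\mathrm{He}_k(a_0)]\theta^{\otimes k}$. Assumption 1 follows from Cauchy–Schwarz and the hypercontractive bound $\|f\|_4\le3^{k/2}\|f\|_2$ for Gaussian polynomials of degree $k$.

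For general $\sigma$, put $a_1=\langle u,a\rangle$ and $a_2=\langle u',a\rangle$, so that $g=y\sigma'(a_1)\Pi_ua$. The Hermite expansion of the population loss gives (a), and Hölder's inequality gives (b).

For (c) and (d), consider $F=\mathbb E[\psi(a_0)f_1(a_1)f_2(a_2)]$, where the three functions have all Gaussian moments finite. Differentiating the Gaussian density shows that $F$ is smooth in $(\omega,m,m')$ near zero. Its Taylor coefficient of $\omega^im^jm'^l$ is

$$\frac{\mathbb E[f_1\mathrm{He}_{i+j}]\;\mathbb E[f_2\mathrm{He}_{i+l}]\;\mathbb E[\psi\,\mathrm{He}_{j+l}]}{i!\,j!\,l!}.$$

Suppose the Hermite coefficients of $f_1$ and $f_2$ vanish below orders $k_1$ and $k_2$. A nonzero Taylor coefficient then requires $2i+j+l\ge k_1+k_2$. Since $|\omega|\le\chi$ and $|m|,|m'|\le\sqrt\chi$, Taylor's theorem gives

$$F=O\big(\chi^{(k_1+k_2)/2}\big). \tag{14}$$

For $f_1=f_2=\sigma'$ we have $k_1=k_2=k-1$. Each additional factor $a_1$ or $a_2$ lowers $k_1+k_2$ by at most one. Powers of $a_0$ and the factor $\mathbb E[y^2\mid a_0]$ are absorbed into $\psi$.

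Since $\langle\theta,g\rangle=y\sigma'(a_1)(a_0-ma_1)$, each additional factor $a_1$ comes with a factor $m$, and likewise for $a_2$. Thus (14) gives the second bound in (d).

Given $(a_0,a_1,a_2)$, the mean of $\langle\Pi_ua,\Pi_{u'}a\rangle$ is $d-3$ plus a quadratic polynomial with bounded coefficients. Hence $\mathbb E\langle g,g'\rangle=O(d\chi^{k-1}+\chi^{k-2})$. This gives the first bound in (d), because $\chi\ge1/d$.

Finally, $\mathbb E\|g\|^2=(d-2)\mathbb E[y^2\sigma'(a_1)^2]+O(1)$. Smoothness in $m$ gives (c), with $\sigma_0^2=\mathbb E[y^2]\,\mathbb E[\sigma'(a_0)^2]$ and $\sigma_1^2=\mathbb E[y^2a_0^2]\,\mathbb E[\sigma'(a_0)^2]$. ∎
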